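# The Number of Patterns Needed to Learn a Geometric Pattern

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robot can recognize a landmark by comparing its view with stored one-dimensional geometric patterns under the Hausdorff metric. When the landmark is described by a single pattern of $k$ points, the known PAC algorithms that predict in this way use on the order of $k\log(1/\epsilon)$ patterns or more. We ask how many a polynomial-time learner needs. Our first contribution is an exact answer. For every fixed rational error $\epsilon<1/2$, an intersection of $\lceil\ln((1-\epsilon)/\epsilon)\rceil$ patterns of $O(k)$ points suffices, even under classification noise. Unless NP = RP, no hypothesis that computes fewer Hausdorff distances suffices, however it chooses and combines them. Our second contribution concerns the size of the patterns. Restricting each to $1.01k$ points costs at most one more pattern, but restricting each to $k+k^{0.99}$ points multiplies their number by $(\log k)^{1-o(1)}$, under a standard complexity assumption.

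**Keywords:** PAC learning, proper learning, Hausdorff metric, hardness of approximation, landmark matching problem

## 1. Introduction

We study the concept class of one-dimensional geometric patterns considered by Goldman and Scott (1999). The target is a set of at most $k$ points on the line. An instance is a set of at most $n$ points, and it is positive if its Hausdorff distance from the target is at most one. Although one pattern labels all the data correctly, finding such a pattern is NP-hard (Goldberg, 1992). Goldman and Scott therefore intersect up to $4(k+1)\ln\frac{80}{39\epsilon}$ patterns, each with up to $3k+1$ points. This leaves a wide range of possibilities. Might two patterns always be enough, or must their number grow with $k$?

The answer is governed by the quantity

$$\Lambda=\Lambda(\epsilon)\doteq\ln\frac{1-\epsilon}{\epsilon}.$$

Our main result is that for fixed rational $\epsilon$, a polynomial-time learner needs exactly $\lceil\Lambda\rceil$ patterns, unless NP = RP. Equivalently, the error threshold for $s$ patterns is

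$$\frac{1}{1+e^{s}}.$$

This is about 26.9% for one pattern, 11.9% for two and 4.7% for three. The algorithm tolerates classification noise and outputs a plain intersection. The lower bound applies to every hypothesis that sees an instance only through $s$ Hausdorff distances. It thus covers balls of any radii, weighted votes, nearest-neighbor rules and adaptive searches through a library of stored patterns.

A second result is that this answer depends on allowing the patterns a few more points than the target has. Table 1 summarizes the bounds.

*Table 1.* The number of patterns needed for efficient learning. Here $0<\beta<1$ is any constant, and $\epsilon$ is fixed in the first two rows. The last column rests on the complexity assumptions of Theorems 6 and 7.

| Points per pattern | Enough | Too few |
|---|---|---|
| a large enough multiple of $k$, or unlimited | $\lceil\Lambda\rceil$ | $\lceil\Lambda\rceil-1$ |
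| $(1+\beta)k$ | $\lceil\Lambda\rceil+1$ | $\lceil\Lambda\rceil-1$ |
| between $k$ and $k+k^{1-\beta}$ | $\lceil O(\Lambda\log k)\rceil$ | $\Lambda(\log k)^{1-\beta}$ |

Section 2 explains why the number of patterns matters in landmark matching. Section 3 collects the results we cite, and Section 4 defines the concepts and hypotheses. In Section 5 we discuss the earlier covering algorithms. We give our algorithm in Section 6 and the lower bounds in Section 7. Section 8 lists what remains open.

## 2. The cost of landmark matching

In the application described by Goldman and Scott, a robot turns a panoramic image into a pattern by marking sharp changes in light intensity. It must then decide, in real time, whether it is near a given landmark. Training is done once, but the hypothesis is evaluated again and again, and each evaluation consists of Hausdorff comparisons with stored patterns. The number of comparisons is therefore a natural measure of the cost of a hypothesis.

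The target itself needs one comparison. A learner with unlimited time also needs only one, since it can search for a consistent pattern. All further comparisons are the price of training in polynomial time.

## 3. Background

### 3.1. Learning with classification noise

We use the PAC model of Valiant (1984). The learner receives independent labeled examples from an unknown distribution. With probability at least $1-\delta$, it must output a hypothesis of error at most $\epsilon$. Under *classification noise*, each label is flipped independently with probability $\eta\le\eta_b<1/2$. A learner is *efficient* if its running time is polynomial in $n$, $k$, $1/\epsilon$, $1/\delta$ and $1/(1-2\eta_b)$.¹ Throughout, $\epsilon$ is a rational number in $(0,1/2)$. Since $e^s$ is irrational for every positive integer $s$, the number $\Lambda$ is never an integer.

**Theorem 1** (Goldman & Scott, 1999, Theorem 3). *One-dimensional geometric patterns are efficiently learnable under classification noise.*

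### 3.2. Uniform convergence

Consider intersections of at most $s$ patterns with at most $\ell$ points each. This class has VC dimension $O(s\ell\log(2s)\log(2\ell n))$, by Corollary 1 of Goldman and Scott (1999) and the intersection bound of Blumer et al. (1989).

**Theorem 2** (Vapnik & Chervonenkis, 1971). *For a hypothesis class of VC dimension $d$, a sample of size polynomial in $d$, $1/\alpha$ and $\log(1/\delta)$ ensures, with probability at least $1-\delta$, that every hypothesis has empirical error within $\alpha$ of its true error.*

### 3.3. Label cover and orienteering

A *label cover* instance is a bipartite multigraph with positive edge weights, a label set $[A]=\{1,\dots,A\}$, and a partial map $\pi_e:[A]\to[A]$ for each edge $e$. We write $[K]$ for the set of left vertices and assume $A\ge2$. A labeling of the vertices *satisfies* $e$ if $\pi_e$ maps the label of its left end to the label of its right end. The *value* of the instance is the largest weighted fraction of edges that a labeling satisfies.

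**Theorem 3** (Dinur & Steurer, 2014, Corollary 1.4 of the arXiv version). *For every constant $C$, it is NP-hard to decide whether a label cover instance of size $N$, with $A\le N$, has value $1$ or value at most $(\log N)^{-C}$.*

We need the next result only for the upper bound in the last row of Table 1. Chekuri and Pál (2005) earlier obtained a logarithmic ratio for this problem in quasi-polynomial time.

**Theorem 4** (Belgi & Nutov, 2026, Theorem 3(i)). *Suppose we are given a directed graph with nonnegative arc lengths, two endpoints, a length budget, an integer $q\ge2$, and a value oracle for a monotone submodular function $f$ on vertex sets with $f(\emptyset)=0$. If some walk between the endpoints respects the budget and visits a set $Z$ of at most $q$ vertices, then in polynomial time one can find a walk between the endpoints that respects the budget and has value at least $f(Z)/O(\log q)$.*

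## 4. Geometric patterns and hypotheses built from them

A *pattern* is a finite nonempty set of points on the line. The Hausdorff distance between patterns is

$$\mathrm{HD}(P,X)=\max\Big\{\max_{p\in P}\mathrm{dist}(p,X),\ \max_{x\in X}\mathrm{dist}(x,P)\Big\}.$$

We say that $P$ *accepts* $X$ if $\mathrm{HD}(P,X)\le1$, and that it *rejects* $X$ otherwise. The class $\mathcal C_{k,n}$ has one concept for each pattern $P$ of at most $k$ points, namely the set of patterns of at most $n$ points that $P$ accepts. An *intersection of patterns* accepts an instance when all its members do.

Write $\mathrm{cov}(P)=\bigcup_{p\in P}[p-1,p+1]$ for the set that $P$ *covers*. A point $p$ *misses* $X$ if $\mathrm{dist}(p,X)>1$. Thus $P$ rejects $X$ exactly when a point of $P$ misses $X$ or a point of $X$ is uncovered.

The second kind of rejection forces choices. A pattern that accepts $\{0,\frac12,1\}$ can leave $\frac14$ uncovered, or it can leave $\frac34$ uncovered. It cannot do both, since it must cover $\frac12$.

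Our lower bounds concern the following hypotheses.

**Definition 1.** An *$s$-query hypothesis* is a deterministic polynomial-time program whose only access to the instance $X$ is to ask, at most $s$ times, for a value $\mathrm{HD}(P,X)$. Each $P$ may have any number of points and may depend on the earlier answers. An *$(s,\ell)$-test hypothesis* is the special case in which each $P$ has at most $\ell$ points and the program is told only whether $P$ accepts $X$.

## 5. The covering approach

Call a pattern *safe* for a sample if it accepts every positive example. Goldberg, Goldman, and Scott (1996) find a safe pattern of $k+1$ points that rejects a fraction $\frac1{2(k+1)}$ of the negative examples. They repeat this step up to $2(k+1)\log m$ times on a sample of size $m$. Goldman and Scott (1999) carry out a similar covering with statistical queries. In both analyses a round is credited with just one reason for rejection, and this is the source of the factor $k$. We will raise the fraction rejected per round to nearly $1-1/e$.

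To our knowledge these bounds on the number of patterns have not been improved. The only lower bound we know is that of Goldberg (1992), which excludes a single pattern at inverse-polynomial error. Goldman, Kwek, and Scott (1997) learn patterns with hypotheses of a different kind, based on Winnow. Later work on Hausdorff balls, such as that of Driemel et al. (2021), concerns their VC dimension. Gottlieb, Kontorovich, and Nisnevitch (2014) prove that minimizing the number of prototypes is hard for the nearest-neighbor rule in general metric spaces, with the prototypes taken from the sample.

We first reduce learning to a problem about correctly labeled samples.

**Lemma 1.** *Let $0<\alpha\le1$, and let $s$, $\ell$ and $1/\alpha$ be polynomially bounded. Suppose that, given any correctly labeled sample containing a positive example, we can efficiently find (with any desired confidence) at most $s$ safe patterns of at most $\ell$ points whose intersection accepts at most a fraction $e^{-\Lambda-\alpha}$ of the negative examples. Then $\mathcal C_{k,n}$ is efficiently learnable to error $\epsilon$, under classification noise, by such intersections.*

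**Proof:** Let $m$ be the sample size given by Theorem 2 for accuracy $\alpha\epsilon/3$ and confidence $1-\delta/4$. Use Theorem 1 to obtain, with probability at least $1-\delta/4$, an auxiliary hypothesis of error at most $\delta/(4m)$. Draw $m$ fresh instances and label them with it. With probability at least $1-\delta/4$, all these labels are correct. Now run the assumed procedure with confidence $1-\delta/4$.

Let $p$ be the fraction of positive examples. The resulting intersection has empirical error at most $(1-p)e^{-\Lambda-\alpha}$. A one-point pattern far from the sample has empirical error $p$. Output the better of the two, or just the latter if $p=0$. Its empirical error is at most

$$\min\{p,(1-p)e^{-\Lambda-\alpha}\}\le\frac1{1+e^{\Lambda+\alpha}}=\frac{\epsilon}{\epsilon+(1-\epsilon)e^\alpha}\le\frac{\epsilon}{1+\alpha/2}\le\Big(1-\frac\alpha3\Big)\epsilon .$$

Theorem 2 then bounds its true error by $\epsilon$. □

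## 6. Learning with few patterns

Our algorithm cuts the line into blocks so that choices in different blocks cannot interfere. A linear program shares out among the blocks the work of rejecting each negative example, and the blocks are then rounded independently.

The cuts follow the shifting technique of Hochbaum and Maass (1985) and Baker (1994). The rounding analysis adapts the familiar $1-1/e$ argument (Goemans & Williamson, 1994). Enumerating the large items before rounding under a budget is also standard (Kulik, Shachnai, & Tamir, 2009).

### 6.1. Details of the algorithm

Fix a correctly labeled sample with at least one positive example. Let $U$ be the union of the positive examples and $\mathcal S^-$ the multiset of negative examples.

The points $x\pm1$, for $x$ in the examples, divide the line into single points and open intervals. Choose a representative of each piece, and let $V$ be the set of representatives that miss no positive example. A pattern $P\subseteq V$ is safe exactly when $U\subseteq\mathrm{cov}(P)$. Moving each target point to its representative gives a pattern $P^*\subseteq V$ of at most $k$ points that is consistent with the sample.

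Let $L$ be a large constant integer and let $b=5L+4$. If $k<L(b+1)$, we find a consistent pattern by trying all subsets of $V$ with at most $k$ points. So assume $k\ge L(b+1)$.

*Blocks.* For an offset $\tau\in\{0,\dots,L-1\}$, place cuts at $t_j=5(\tau+jL)$ for all integers $j$. Block $j$ has the candidate set $V_j$ and the *core* $I_j$ given by

$$V_j=V\cap[t_j-1,\,t_{j+1}+1],\qquad I_j=(t_j+2,\,t_{j+1}-2).$$

We keep only the blocks for which $[t_j-1,t_{j+1}+1]$ contains a point of $V$ or of an example. If $j'\ne j$, then no point of $V_{j'}$ covers a point of $I_j$.

*Frames.* A *frame* of block $j$ is a possibly empty set $\sigma\subseteq V_j$ of at most $b$ points that covers $U\cap[t_j,t_{j+1}]$. Let $F_j$ be the set of these frames, which has polynomial size. Frames of different blocks are regarded as distinct. A point $v\in V_j\setminus\sigma$ is *free for* $\sigma$ if $\mathrm{cov}(\{v\})\subseteq\mathrm{cov}(\sigma)$. The frame $\sigma$ *settles* a negative example $Y$ if a point of $\sigma$ misses $Y$, or if $Y$ has a point in $I_j\setminus\mathrm{cov}(\sigma)$.

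*The linear program.* A *guess* consists of an offset $\tau$, a set of at most $L+2$ blocks called *heavy*, and one frame for each heavy block. The other blocks are *light*. There are polynomially many guesses.

For each guess we write the following program in nonnegative variables $x_\sigma$, $y_{\sigma,v}$ and $z_{\sigma,Y}$. Here $v$ ranges over the points free for $\sigma$, and $Y$ ranges over $\mathcal S^-$.

1. $\sum_{\sigma\in F_j}x_\sigma=1$ for every block $j$, and $x_\sigma=1$ for every guessed frame.
2. $y_{\sigma,v}\le x_\sigma$ and $z_{\sigma,Y}\le x_\sigma$.
3. If $\sigma$ does not settle $Y$, then $z_{\sigma,Y}\le\sum_{v\text{ misses }Y}y_{\sigma,v}$.
4. $z_Y\doteq\sum_\sigma z_{\sigma,Y}\le1$ for every $Y$, and $\sum_Yz_Y\ge(1-2/L)|\mathcal S^-|$.
5. $\sum_\sigma\big(|\sigma|x_\sigma+\sum_vy_{\sigma,v}\big)\le(1+2/L)k$.
6. $\sum_vy_{\sigma,v}\le(k/L)\,x_\sigma$ for every frame $\sigma$ of a light block.

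We take a feasible solution for any guess that has one.

*Rounding.* We use two procedures. In both, all random choices are independent unless stated otherwise, and probabilities above one are replaced by one.

> **Round-One**$(a)$ builds one pattern. In each block $j$:
>
> 1. Choose $\sigma\in F_j$ with probability $x_\sigma$, and add its points to the pattern.
> 2. Add each $v$ that is free for $\sigma$ with probability $a\,y_{\sigma,v}/x_\sigma$.

> **Round-Many**$(s)$ builds $s$ patterns. In each block $j$:
>
> 1. Each pattern chooses $\sigma\in F_j$ with probability $x_\sigma$ and takes its points.
> 2. If $j$ is heavy, each pattern takes each $v$ that is free for the guessed frame $\sigma$ with probability $y_{\sigma,v}$.
> 3. If $j$ is light, one pattern is chosen uniformly as the *carrier* for $j$. It takes each $v\in V_j$ with probability $s\sum_{\sigma\in F_j}y_{\sigma,v}$, where undefined variables count as zero.

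The carrier's extra points may cover places that its frame left uncovered. In return, they need not be compatible with any frame.

### 6.2. Proof of correctness

Our upper bounds are as follows.

**Theorem 5.** *In each of the following cases, $\mathcal C_{k,n}$ is efficiently learnable to error $\epsilon$, under classification noise, by an intersection of at most $s$ patterns with at most $\ell$ points each.*

*(a) $\ell=ck$ and $s=\lceil\Lambda/\lambda\rceil$, for any constants $c>1$ and $0<\lambda<1-e^{-c}$.*

*(b) $\ell=ck$ and $s=\lceil\Lambda\rceil+1$, for any constants $c>1$ and $\epsilon$.*

*(c) $\ell=k$ and $s=\lceil\rho\Lambda\rceil$, where $\rho=O(\log(2k))$.*

The proof uses three lemmas. Lemma 2 shows that some program is feasible, Lemma 3 bounds the fraction of negative examples that survive the rounding, and Lemma 4 bounds the size of the patterns.

**Lemma 2.** *The linear program is feasible for some guess.*

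**Proof:** For each $Y\in\mathcal S^-$ fix a *witness*: either a point of $P^*$ that misses $Y$, or a point of $Y$ outside $\mathrm{cov}(P^*)$. Call a point *near a cut* if it is within distance 2 of one. The intervals $[5i-2,5i+2]$ are disjoint, so each point is near a cut for at most one offset. By averaging the sum of the two fractions, we find an offset for which at most a fraction $2/L$ of the points of $P^*$, and at most a fraction $2/L$ of the witnesses, are near a cut.

Let $P_j^*=P^*\cap V_j$. A point lies in at most two of these sets, and in two only if it is near a cut. Hence $\sum_j|P_j^*|\le(1+2/L)k$.

Let $\sigma_j$ be a minimal subset of $P_j^*$ with $\mathrm{cov}(\sigma_j)=\mathrm{cov}(P_j^*)$. If its points are $q_1<q_2<\cdots$, then $q_{i+2}-q_i>2$, since otherwise $q_{i+1}$ could be removed. These points lie in an interval of length $5L+2$, so $|\sigma_j|\le b$. Thus $\sigma_j$ is a frame, and every other point of $P_j^*$ is free for it.

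Declare block $j$ heavy if $|P_j^*|>k/L$, and guess $\sigma_j$ for it. At most $L+2$ blocks are heavy. Set $x_{\sigma_j}=1$ for all $j$, and set $y_{\sigma_j,v}=1$ for $v\in P_j^*\setminus\sigma_j$. If the witness of $Y$ is not near a cut, it lies in a core $I_j$, and we set $z_{\sigma_j,Y}=1$. In that case either $\sigma_j$ settles $Y$ or a point of $P_j^*\setminus\sigma_j$ misses $Y$. With all other variables zero, constraints 1–6 hold. □

**Lemma 3.** *Both procedures produce safe patterns. The expected fraction of negative examples accepted by every pattern produced is at most $e^{-\kappa}+2/L$, where $\kappa=1-e^{-a}$ for* Round-One$(a)$ *and $\kappa=s-1$ for* Round-Many$(s)$.

**Proof:** Each pattern lies in $V$ and contains a frame of every block. It therefore covers $U$ and is safe.

Fix $Y\in\mathcal S^-$. Say that block $j$ *succeeds* if, in that block, some pattern takes a point that misses $Y$, or some pattern takes a frame that settles $Y$ and otherwise only points free for that frame. That pattern then rejects $Y$, because points taken in other blocks cover nothing in $I_j$.

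Let $w_j=\sum_{\sigma\in F_j}z_{\sigma,Y}$. We claim that block $j$ fails with probability at most $e^{-\kappa w_j}$.

*Case 1: Round-One.* Suppose $\sigma$ is chosen. If it settles $Y$, the block succeeds. Otherwise, by constraint 3, the block fails with probability at most $\exp(-az_{\sigma,Y}/x_\sigma)$. We have $z_{\sigma,Y}\le x_\sigma$, and $1-e^{-at}\ge\kappa t$ for $0\le t\le1$. So the block succeeds with probability at least

$$\sum_{\sigma\in F_j:\,x_\sigma>0}x_\sigma\big(1-e^{-az_{\sigma,Y}/x_\sigma}\big)\ge\kappa w_j .$$

*Case 2: Round-Many, heavy block.* Either the guessed frame settles $Y$, or constraint 3 bounds the failure probability by $e^{-sw_j}$.

*Case 3: Round-Many, light block.* Write $w_j=w'+w''$, where $w'$ comes from the frames that settle $Y$. Each of the $s-1$ patterns other than the carrier chooses such a frame with probability at least $w'$. By constraint 3, the probability that none of the carrier's extra points misses $Y$ is at most $e^{-sw''}$. The block thus fails with probability at most $(1-w')^{s-1}e^{-sw''}\le e^{-(s-1)w_j}$.

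This proves the claim. The blocks are independent, so $Y$ survives with probability at most $e^{-\kappa z_Y}$. By convexity, this is at most $e^{-\kappa}+1-z_Y$. Averaging over $Y$ and using constraint 4 completes the proof. □

**Lemma 4.** *Fix constants $1<a<c$ and $s\ge1$. A pattern produced by* Round-One$(a)$ *or* Round-Many$(s)$ *has more than $ck$ points with probability $O(1/L)$. The implied constant depends only on $a$, $c$ and (for* Round-Many*) $s$.*

**Proof:** Let $Z_j$ be the size of the pattern's frame in block $j$ plus the number of extra points it takes there. The $Z_j$ are independent, and the pattern has at most $Z=\sum_jZ_j$ points. By constraint 5, $\mathrm E[Z]\le a(1+2/L)k$ for either procedure. For large $L$, this falls short of $ck$ by at least $(c-a)k/2$.

Condition on the frames and carriers. Then $Z_j$ is a constant plus a sum of independent indicators, so its conditional variance is at most its conditional mean $\mu_j$. In a heavy block, $\mu_j$ is not random. In a light block, constraint 6 gives $\mu_j\le b+gk/L$, where $g=a$ for *Round-One* and $g=s$ for *Round-Many*. In both cases $\mathrm{Var}[\mu_j]\le(b+gk/L)\mathrm E[Z_j]$. Since $b+1\le k/L$,

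$$\mathrm{Var}[Z]\le(1+b+gk/L)\,\mathrm E[Z]\le(1+g)ck^2/L .$$

Chebyshev's inequality gives the result. □

**Proof [Theorem 5]:** In each part we verify the assumption of Lemma 1. Define the *loss* of a rounding to be 1 if some pattern has more than $ck$ points, and otherwise the fraction of negative examples that survive. By Lemmas 2–4, the expected loss is at most $e^{-\kappa}+O(1/L)$.

Fix any constant $\kappa'$ with $0<\kappa'<\kappa$, and take $L$ large enough. By Markov's inequality, the loss is at most $e^{-\kappa'}$ with probability bounded away from zero. We can check this event, so repetition achieves it with any desired confidence.

(a) Choose a rational $a\in(1,c)$ and a constant $\kappa'$ with $\lambda<\kappa'<1-e^{-a}$. Use *Round-One*$(a)$ to find a safe pattern of loss at most $e^{-\kappa'}$. Delete the negative examples it rejects and start again, $s$ times in all. The surviving fraction is at most $e^{-\kappa's}\le e^{-\Lambda-(\kappa'-\lambda)}$.

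(b) Since $s-1>\Lambda$, we may use *Round-Many*$(s)$ with $\Lambda<\kappa'<s-1$.

(c) Form a directed graph with a source, a sink, and a vertex $(u,v)$ for each pair $u<v$ in $V\cup\{-\infty,+\infty\}$ such that no $x\in U$ satisfies $u+1<x<v-1$. There are unit-length arcs from the source to each $(-\infty,v)$, from each $(u,v)$ to each $(v,w)$, and from each $(v,+\infty)$ to the sink. The source-to-sink paths of length at most $k+2$ correspond to the safe patterns $P\subseteq V$ with $|P|\le k$.

Assign to the vertex $(u,v)$ the negative examples that have a point $x$ with $u+1<x<v-1$. If $v$ is finite, also assign to it those that $v$ misses. A pattern rejects exactly the examples assigned to the vertices on its path. Their number is a monotone submodular function of the vertex set, and the path of $P^*$ collects all of $\mathcal S^-$.

Theorem 4 therefore gives a safe pattern of at most $k$ points that rejects at least a fraction $2/\rho$ of the negative examples, for some $\rho=O(\log(2k))$. After $s$ rounds the surviving fraction is at most $e^{-2s/\rho}\le e^{-\Lambda-1/\rho}$. □

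## 7. Lower bounds

In this section $\epsilon$ and the integer $s$ may be functions of $k$. We assume that both are computable in time polynomial in $k$, and that $1/\epsilon$ is at most polynomial in $k$. Hence $\Lambda=O(\log k)$. Both lower bounds hold without noise.

**Theorem 6.** *Suppose that $s\le\Lambda-\alpha$ for a constant $\alpha>0$. Unless NP = RP, no efficient algorithm learns $\mathcal C_{k,n}$ to error $\epsilon$ with $s$-query hypotheses.*

**Theorem 7.** *Let $0<\beta<1$ be a constant, and suppose that $1\le s\le\Lambda(\log k)^{1-\beta}$ for all large $k$. Unless every problem in NP has a bounded-error randomized quasi-polynomial-time algorithm, no efficient algorithm learns $\mathcal C_{k,n}$ to error $\epsilon$ with $(s,\,k+k^{1-\beta})$-test hypotheses.*

**Corollary 1.** *Assume NP ≠ RP and fix $\epsilon$. The least $s$ for which $\mathcal C_{k,n}$ is efficiently learnable to error $\epsilon$ with $s$-query hypotheses is $\lceil\Lambda\rceil$. It is attained, under classification noise, by an intersection of patterns with $O(k)$ points each.*

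**Proof:** Apply Theorem 5(a) with $\lambda=\Lambda/\lceil\Lambda\rceil<1$ and a large constant $c$. Apply Theorem 6 with $s=\lfloor\Lambda\rfloor<\Lambda$. □

We first build a random covering problem from label cover. We then place it on the line in two ways, one for each theorem.

### 7.1. A random covering problem

The basic step below is the partition construction of Lund and Yannakakis (1994) and Feige (1998), applied to general label cover as in Moshkovitz (2015). Iterating it along a tree is an idea of Halperin and Krauthgamer (2003). Since a learner needs only samples, we can describe the construction by a distribution.

Fix a label cover instance and an integer $D\ge2$. The *basic step* draws a set $M\subseteq[K]\times[A]$ as follows, with edges always drawn in proportion to their weights.

1. Let $v$ be the right end of a random edge.
2. Draw $D$ independent edges $e_1,\dots,e_D$ at $v$, with left ends $u_1,\dots,u_D$.
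3. Draw a uniformly random map $\chi:[A]\to[D]$.
4. Let $M$ consist of the pairs $(u_i,a)$ for which $\pi_{e_i}(a)$ is defined and $\chi(\pi_{e_i}(a))=i$.

A *word of depth $h$* is a sequence of $h$ pairs from $[K]\times[A]$. We define a random set $M_h$ of such words. The set $M_0$ consists of the empty word. To draw $M_h$, perform the basic step, and prefix each pair of $M$ to the words of its own independent copy of $M_{h-1}$.

Two distinct words *conflict* if, at the first position where they differ, they have the same left vertex. A *selection* is a set of words with no conflicts. At depth one, a selection picks at most one label for each left vertex.

**Lemma 5.** *(i) If the instance has value 1, then some selection of depth $h$ always intersects $M_h$.*

*(ii) Suppose the value is at most $\gamma$ and $\zeta\doteq D^2s^2\gamma\le1$. Define*

$$\theta_0=0,\qquad\theta_h=(1-\zeta)\Big(1-\frac{1-\theta_{h-1}}{D}\Big)^{D}.$$

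*Then any $t\le s$ selections of depth $h$ are all disjoint from $M_h$ with probability at least $\theta_h^{\,t}$, where $0^0=1$.*

**Proof:** (i) Fix a labeling $\phi$ that satisfies every edge, and select the words made up of pairs $(u,\phi(u))$. Every basic step produces such a pair, namely $(u_i,\phi(u_i))$ for $i=\chi(\phi(v))$. The claim follows by induction on $h$.

(ii) We use induction on $h$. The cases $h=0$ and $t=0$ are trivial. Write $\theta=\theta_{h-1}$, and let $m(u,a)$ be the number of our selections that contain a word beginning with $(u,a)$. Since selections have no conflicts, $\sum_am(u,a)\le t$ for every $u$.

The continuations of a given first pair within a selection form a selection of depth $h-1$. By induction and independence, the probability we seek is at least $\mathrm E[\theta^Z]$, where

$$Z=\sum_{(u,a)\in M}m(u,a).$$

Let the *list* of $u$ be $\{a:m(u,a)>0\}$. For an edge $e$, let $B_e$ be the image under $\pi_e$ of the list of its left end. All these sets have at most $s$ elements.

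Consider the following random labeling. Each left vertex takes a uniform element of its list. Each right vertex draws an incident edge $e'$ and takes a uniform element of $B_{e'}$. An arbitrary label is used whenever the set is empty. This labeling satisfies an expected fraction at least $\Pr[B_{e_1}\cap B_{e_2}\ne\emptyset]/s^2$ of the edges. That probability is therefore at most $s^2\gamma$. Hence $B_{e_1},\dots,B_{e_D}$ are pairwise disjoint with probability at least $1-\zeta$.

Fix edges for which they are disjoint. For each label $a'$, let $m_i(a')$ be the sum of $m(u_i,a)$ over the labels $a$ with $\pi_{e_i}(a)=a'$. Then

$$Z\le\sum_{i,a'}m_i(a')\,\mathbf 1[\chi(a')=i],\qquad\sum_{i,a'}m_i(a')\le Dt .$$

By disjointness, each $a'$ has $m_i(a')>0$ for at most one $i$. So the terms of the first sum are independent. Applying Jensen's inequality to each term gives

$$\mathrm E_\chi[\theta^Z]\ge\prod_{i,a'}\Big(1-\frac{1-\theta}D\Big)^{m_i(a')}\ge\Big(1-\frac{1-\theta}D\Big)^{Dt}.$$

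Multiplying by $1-\zeta\ge(1-\zeta)^t$ completes the induction. □

### 7.2. From covering to learning

Both reductions obtain a negative example from a positive one by adding points between close neighbors.

**Lemma 6.** *Let $Y=X\cup Q$, where each point of $Q$ is the midpoint of two points of $X$ at distance at most 1. Let $r\ge1/2$. Then $\mathrm{HD}(P,Y)\le r$ if and only if $\mathrm{HD}(P,X)\le r$ and every point of $Q$ is within distance $r$ of $P$.*

**Proof:** A closed interval of length at least 1 that contains a point of $Q$ also contains one of its two neighbors in $X$. So a point of $P$ is within distance $r$ of $Y$ exactly when it is within distance $r$ of $X$. The rest is the definition of HD. □

**Lemma 7.** *Let $0<\alpha\le1$ and $p=(1+\alpha/4)\epsilon$. Consider the distribution that gives a fixed $X$, labeled positive, with probability $p$, and a random $Y$, labeled negative, otherwise. If a hypothesis classifies $Y$ as it classifies $X$ with probability at least $(1+\alpha)e^{-\Lambda}$, then its error is at least $p$.*

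**Proof:** If the hypothesis rejects $X$, its error is at least $p$. Otherwise, since $1-p\ge(1-\epsilon)(1-\alpha/4)$, its error is at least

$$(1-p)(1+\alpha)\frac{\epsilon}{1-\epsilon}\ge(1-\alpha/4)(1+\alpha)\epsilon\ge p.\qquad\square$$

As in Pitt and Valiant (1988), we turn a learner into a decision procedure. From a label cover instance we will build a samplable distribution of labeled examples with two properties.

- If the value is 1, the labels agree with a concept of $\mathcal C_{k,n}$.
- If the value is at most $\gamma$, every permitted hypothesis has error at least $(1+\alpha/5)\epsilon$.

Run the learner on this distribution with $\delta=1/10$. If the learner or its hypothesis exceeds its bound on time, queries or pattern size, stop it and use a default answer. Then estimate the error of the hypothesis from $\mathrm{poly}(1/(\alpha\epsilon))$ fresh examples. This distinguishes the two cases with bounded error.

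### 7.3. Patterns of any size

Take a label cover instance of size $N$. For each left vertex $u$, create a *window* with the following points:

- *guards* at $10u+a/A$, for $a=0,\dots,A$;
- *slots* at $10u+(a-\frac12)/A$, for $a=1,\dots,A$.

We identify slot $a$ of window $u$ with the pair $(u,a)$. Also create $N$ *sites* at $-10,-20,\dots,-10N$.

For $\xi\in\{-1,1\}^N$, let $X_\xi$ consist of all the guards and the points $-10i+\xi_i$. A positive example is $X_\xi$ for a uniform $\xi$. A negative example is $X_\xi\cup M_1$, with $M_1$ drawn independently of $\xi$. We take $k=2K+N$ and $n=K(2A+1)+N$.

The random signs keep a hypothesis from storing a close copy of the positive example, even if it works adaptively.

**Lemma 8.** *When an $s$-query hypothesis is run on $X_\xi$, all the answers it receives are at least 1, except for at most a fraction $(11N)^s/2^N$ of the vectors $\xi$.*

**Proof:** Fix $P$. The sites divide the line into $N+1$ intervals. The distance $\mathrm{HD}(P,X_\xi)$ is one of the following:

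- the largest distance from a guard to $P$, which is a fixed number;
- the distance from some point $-10i\pm1$ to $P$, which gives $2N$ possible values;
- the largest distance to $X_\xi$ from the points of $P$ in one of the intervals. This depends only on the signs at the ends of that interval, which gives at most $4(N+1)$ values in all.

So each query has at most $11N$ possible answers as $\xi$ varies. Over all $\xi$, the hypothesis therefore queries at most $(11N)^s$ different patterns. Distinct patterns $X_\xi$ are at Hausdorff distance 2. By the triangle inequality, each queried pattern is at distance less than 1 from at most one of them. □

**Proof [Theorem 6]:** We may assume that $\alpha\le1$ is rational. We have $N\le k\le3N$ and $s=O(\log N)$. Take $D=\lceil\log^2N\rceil$, and use Theorem 3 with $\gamma=(\log N)^{-8}$. Give the positive examples total probability $p=(1+\alpha/4)\epsilon$.

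Suppose that a labeling $\phi$ satisfies every edge. Let the target consist of the $N$ sites and, for each $u$, the two points

$$10u+\frac{\phi(u)-1}{A}-1\qquad\text{and}\qquad10u+\frac{\phi(u)}A+1 .$$

This pattern accepts every $X_\xi$ and leaves each slot $(u,\phi(u))$ uncovered. By the proof of Lemma 5(i), it rejects every negative example.

Now suppose that the value is at most $\gamma$. Fix an $s$-query hypothesis, and fix a $\xi$ for which all its answers are at least 1. Let $P$ be a pattern that it queries on $X_\xi$, and let $r\ge1$ be the answer. Let $E_P$ be the set of slots at distance more than $r$ from $P$.

The set $E_P$ has at most one slot in each window. Indeed, between any two slots of a window lies a guard. That guard belongs to an interval $[q-r,q+r]$ with $q\in P$, and this interval is too long to avoid both slots. Thus $E_P$ is a selection of depth one.

If $M_1$ is disjoint from $E_P$, then Lemma 6 gives $\mathrm{HD}(P,X_\xi\cup M_1)\le r$. Applied to each radius in $[1/2,r)$, the same lemma excludes any smaller distance. So if $M_1$ avoids all these selections, of which there are at most $s$, the hypothesis receives the same answers on $X_\xi\cup M_1$ as on $X_\xi$.

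Here $s\zeta=o(1)$ and $s/D=o(1)$. By Lemma 5(ii), for large $N$ this event has probability at least

$$(1-\zeta)^s(1-1/D)^{Ds}=(1-o(1))e^{-s}\ge(1-o(1))e^{\alpha}e^{-\Lambda}\ge(1+\alpha)e^{-\Lambda}.$$

Lemma 7 bounds the error conditional on $\xi$ from below by $p$. By Lemma 8, the overall error is at least $(1-o(1))p\ge(1+\alpha/5)\epsilon$. An efficient learner would therefore put NP inside BPP, which implies NP = RP. □

### 7.4. Patterns with few spare points

When a pattern has no points to spare, its choices at distant places constrain one another. The next construction uses this to encode selections of any depth $h$.

Let $T=(KA)^h$ be the number of words. Order the pairs $(u,a)$ by increasing $u$ and then by increasing $a$. Let $i(w)\in[T]$ be the lexicographic rank of the word $w$. Define $d(w)\in[T]$ in the same way, but with pairs ordered by increasing $u$ and then by *decreasing* $a$. Two words conflict exactly when $i$ and $d$ order them differently. This is the usual representation of a series-parallel order by two linear orders (Valdes, Tarjan, & Lawler, 1982).

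Let $W=2T+1$ and $k_0=2T+2$. A *chain* consists of $G=k_0W-T$ guards at spacing $1/T$. One point covers at most $W$ guards, and any $W$ consecutive guards span an interval of length exactly 2. The *slot* of a word $w$ lies midway between guard number

$$g(w)=2i(w)W-d(w)$$

and the next guard.

**Lemma 9.** *(i) For every selection, some pattern of at most $k_0$ points accepts the set of guards, covers nothing outside their span, and covers no slot of the selection.*

*(ii) Covering all the guards takes at least $k_0$ points. If exactly $k_0$ points are used, the words whose slots are uncovered form a selection.*

**Proof:** (i) List the pairs $(i(w),d(w))$ of the selection by increasing $i$, so that $d$ also increases. Add $(0,0)$ at the start and $(T+1,T)$ at the end.

The slots of the selection divide the guards into runs. Consecutive pairs $(i,d)$ and $(i',d')$ bound a run of $2(i'-i)W-(d'-d)$ guards, and this number lies between $W$ and $2(i'-i)W$. The run can thus be covered by at most $2(i'-i)$ intervals, each spanning $W$ consecutive guards of the run. The centers of all these intervals form the required pattern, which has at most $2(T+1)=k_0$ points.

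(ii) The first claim holds because $G>(k_0-1)W$. Suppose that the slots of two conflicting words are uncovered. Let their ranks be $(i,d)$ and $(i',d')$, with $i<i'$ and $d>d'$. The two slots divide the guards into three runs, of sizes

$$2iW-d,\qquad2(i'-i)W+(d-d'),\qquad2(T+1-i')W-(T-d').$$

No point of the pattern covers guards from two runs. Since $T<W$, the three runs need at least $2i$, $2(i'-i)+1$ and $2(T+1-i')$ points, respectively. The total is $k_0+1$. □

**Proof [Theorem 7]:** For a label cover instance of size $N$, put

$$r=\lceil1/\beta\rceil,\qquad h=\lceil\log N\rceil^{r},\qquad D=2,\qquad k=k_0^{2r},\qquad R=k/k_0 .$$

Then $k^{1-\beta}\le R/k_0$ and $\log k=O(\log^{r+1}N)$. Since $(r+1)(1-\beta)<r$, we have $(\log k)^{1-\beta}=o(h)$, and hence $s/h=o(\Lambda)$. Also $s=O(\log^2k)$. So we can fix the constant in Theorem 3, depending only on $\beta$, to make $\zeta=4s^2\gamma\le1/h^2$ for large $N$.

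Place $R$ chains on the line, separated by gaps longer than 2. The only positive example $X$ consists of all their guards. A negative example $Y$ is obtained by choosing a chain uniformly and adding to $X$ the slots of $M_h$ in that chain. Let $\alpha=1/(4\lceil\log k\rceil)$, and give $X$ probability $(1+\alpha/4)\epsilon$. We take $n=R(G+T)$. All these sizes are quasi-polynomial in $N$.

If the instance has value 1, take the selection from Lemma 5(i) and use Lemma 9(i) in every chain. This gives a target of at most $k$ points that agrees with all the labels.

Suppose instead that the value is at most $\gamma$. Fix a permitted hypothesis, and consider the at most $s$ patterns that it tests on $X$. By Lemma 6, those that reject $X$ also reject $Y$.

A pattern that accepts $X$ spends at least $k_0$ points on each chain. It can therefore spend more on at most $k^{1-\beta}\le R/k_0$ chains. With probability at least $1-s/k_0$, every accepting pattern spends exactly $k_0$ points on the chosen chain. By Lemma 9(ii), the slots that each one leaves uncovered there form a selection. Lemmas 5(ii) and 6 now show that $X$ and $Y$ receive the same answers with probability at least

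$$(1-s/k_0)\,\theta_h^{\,s}.$$

It remains to estimate $\theta_h$. Put $q_j=1-\theta_j$. Then $q_0=1$ and $q_{j+1}\le f(q_j)+\zeta$, where $f(x)=x-x^2/4$. On $[0,2]$ the function $f$ is increasing and 1-Lipschitz, and

$$f\Big(\frac4{j+4}\Big)=\frac{4(j+3)}{(j+4)^2}\le\frac4{j+5}.$$

By induction, $q_j\le4/(j+4)+j\zeta$ for $j\le h$. Thus $\theta_h\ge1-5/h$, and for large $N$ we get $\theta_h^{\,s}\ge e^{-10s/h}\ge e^{-\Lambda/2}$.

Finally, $s\ge1$ implies $\Lambda\ge1/\log k\ge4\alpha$, so $e^{\Lambda/2}\ge1+2\alpha$. Since $k_0$ is a fixed power of $k$, we also have $s/k_0\le\alpha/2$ for large $N$. The probability that $X$ and $Y$ are classified alike is therefore at least

$$(1-\alpha/2)(1+2\alpha)e^{-\Lambda}\ge(1+\alpha)e^{-\Lambda}.$$

By Lemma 7, the hypothesis has error at least $(1+\alpha/4)\epsilon$. An efficient learner would then decide label cover in randomized quasi-polynomial time. □

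## 8. Concluding remarks

The factor $k$ in the number of patterns used by the earlier covering algorithms can be removed entirely, while the factor $\ln(1/\epsilon)$ cannot. At any fixed error, an intersection of unit balls uses as few Hausdorff comparisons as any efficiently learned rule based on such comparisons.

Our bounds also describe strictly proper learning, where the hypothesis is one pattern of $k$ points. By Theorem 5(c), an efficient proper learner can achieve error $1/2-\Omega(1/\log k)$. Under the assumption of Theorem 7, it cannot achieve error $1/2-(\log k)^{\beta-1}$ for any $\beta>0$. Yet by Theorem 5(a), one pattern of $1.01k$ points already achieves error $0.35$.

Some gaps remain. For a given $c>1$, we determine the number of patterns of $ck$ points only to within one. The last row of Table 1 leaves a factor $(\log k)^{o(1)}$, and its lower bound applies only to tests of radius one. Our running times are polynomial but have large exponents, and we have not tested the algorithms on data. Finally, our frames have constant size because unit intervals in a bounded region contain a bounded subfamily with the same union. This fails for discs and squares, so the number of patterns needed in the plane is open.

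## Notes

1. Coordinates are rational, and running times may also depend polynomially on their bit length. Learners may be randomized. Quantities described as constant or fixed may appear in the exponent of the running time. We write $\log$ for the base-2 logarithm and $\ln$ for the natural logarithm.
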